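# The Price of an Unknown Temperature: Minimax Rates for the Direct Average Treatment Effect under Ising Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cattaneo, He and Yu showed that the Hájek estimator of the direct average treatment effect can converge as slowly as $n^{-1/4}$ under critical Curie–Weiss assignment, for outcomes with at least four derivatives in the fraction of treated neighbors. This paper determines how far that rate and that smoothness requirement can be improved. We consider bounded outcomes of any Hölder smoothness $p\ge0$, inverse temperatures $\beta\in[0,1]$, and graphons bounded above and below, with degree $d$ at least a large multiple of $\log n$. If the network is latent, the Hájek estimator is rate optimal. If it is observed, we find the local minimax rate and attain it with one estimator that uses neither $p$, $\beta$ nor the graphon. At criticality, with $\beta$ unknown, root-$n$ estimation is possible if and only if $p\ge2$ and $d=O(\sqrt n)$. For $p<2$ and $d\le c\sqrt n$ the critical rate is $d^{1-p/2}n^{-1/2}$. On Erdős–Rényi networks, revealing $\beta$ lowers it to $n^{-1/2}$. For dense Erdős–Rényi networks with known $\beta<1$ and $p=0$, we find the exact rate exponent, which falls below $1/2$ once the edge density exceeds $(1-\beta)/(2-\beta)$.

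*Keywords*: causal inference under interference; Ising model; minimax lower bounds; adaptive estimation.

## 1 Introduction

We ask how accurately the direct average treatment effect can be estimated when treatments are dependent and outcomes respond to the treatments of network neighbors. Cattaneo, He and Yu [4] posed this problem for Curie–Weiss treatments with unknown inverse temperature $\beta$. They showed that the error of the Hájek estimator grows from order $n^{-1/2}$ at fixed $\beta<1$ to order $n^{-1/4}$ at $\beta=1$. They also showed that its variance cannot be estimated consistently.

Their analysis leaves three questions. Can another estimator do better? What happens without four derivatives, an assumption that excludes binary and threshold responses? Does the unknown temperature only obstruct variance estimation, or does it limit point estimation too?

The table gives the answer at $\beta=1$, for smoothness $p<2$ and degree $C\log n\le d\le c\sqrt n$.

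| Information available | Minimax mean absolute error |
|---|---|
| Latent network, $\beta$ known or unknown | $d^{(1-p)_+/2}\,n^{-1/4}$ |
| Observed network, $\beta$ unknown | $d^{1-p/2}\,n^{-1/2}$ |
| Observed Erdős–Rényi network, $\beta$ known | $n^{-1/2}$ |

All our lower bounds hold on Erdős–Rényi networks. The gap between the last two rows is therefore caused by one unknown scalar. It can be nearly as large as $\sqrt n$, and it persists when $\beta$ is known to within $n^{-1/2}/4$.

More generally, we obtain the following results.

1. Theorem 3.1 shows that the Hájek estimator is rate optimal among estimators that do not see the network.
2. Theorem 3.2 gives the rate with an observed network, up to constants, for all $p\ge0$, $\beta\in[0,1]$ and $C\log n\le d\le n$. Under the smoothness assumed in [4], the critical rate is $n^{-1/2}+n^{-1/4}(d/n)^{1/2}$.
3. Theorem 3.3 treats known $\beta$ on Erdős–Rényi networks with density bounded away from one. For $p=0$ at criticality, knowing $\beta$ moves the exact consistency threshold from $d=o(\sqrt n)$ to $d=o(\sqrt n\log n)$. On dense networks a further transition appears, inside the high temperature regime.

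Apart from [4], the closest work is Li and Wager [11], who introduced the graphon framework under independent assignment and three derivatives. Later work on smooth outcomes covers regression adjustment [6], deterministic dense graphs [13], and inhomogeneous Ising assignment at high temperature [3]. Without smoothness, the bound of Sävje, Aronow and Hudgens [14] for independent assignment has order $1\wedge d/\sqrt n$ on our networks. In that case Theorem 3.2 gives $n^{-1/2}+d/n$, by using anonymity and the observed network. The minimax theories in [8, 9] optimize the design and target contrasts between fixed exposures. Here the assignment law is given, and it enters the definition of the target. We know of no earlier minimax rates for this target with nonsmooth outcomes and Ising assignment.

Several ingredients are borrowed. The representation of Curie–Weiss spins as a mixture of independent spins is classical [5] and is central to [4]. The impossibility of estimating $\beta$ at high temperature is due to [2]. The degree at which a neighborhood stops resembling independent spins is familiar from propagation of chaos [1]. Our correction is related to the principal component balancing of [11], although it needs no rank condition or differentiability. Theorem 3.3 uses truncated importance weights, as in [7, 12].

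## 2 Setup

Unit $i\in[n]$ receives treatment $W_i\in\{-1,1\}$, and $m=n^{-1}\sum_iW_i$. The network has adjacency matrix $\mathbf E$ and degrees $N_i$, with average $\bar N$. The exposure of unit $i$ is $X_i=N_i^{-1}\sum_jE_{ij}W_j$, with $0/0=0$.

**Assumption 1 (Network).** The types $U_i$ are i.i.d. uniform on $[0,1]$. Given the types, edges are independent with probabilities $\rho G(U_i,U_j)$. The graphon $G$ is symmetric and measurable, with $g_0\le G\le1$ for a fixed $g_0>0$. The degree scale $d=n\rho$ satisfies $C_0\log n\le d\le n$, for a sufficiently large constant $C_0=C_0(g_0)$.

Let $\mathcal H^0$ be the measurable functions on $[-1,1]$ bounded by one. For $p>0$ and $k=\lceil p\rceil-1$, let $\mathcal H^p$ be the functions whose derivatives of orders $0,\dots,k$ are bounded by one and whose $k$th derivative is $(p-k)$-Hölder with constant one.

**Assumption 2 (Outcomes).** The outcomes are $Y_i=f_i(W_i,X_i)$, with $f_i(\pm1,\cdot)\in\mathcal H^p$. The pairs $(U_i,f_i)$ are i.i.d. and independent of the randomization that generates the edges.

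The response $f_i$ may depend arbitrarily on the type $U_i$. The case $p=0$ includes binary and threshold responses.

**Assumption 3 (Assignment).** The treatments are independent of $(\mathbf U,\mathbf f,\mathbf E)$ and, for some $\beta\in[0,1]$,
$$\mathbb P_\beta(\mathbf W=\mathbf w)\propto\exp\Big(\frac\beta n\sum_{i<j}w_iw_j\Big).$$

This is the normalization in the supplement of [4], under which $\beta=1$ is critical. With $\delta_i=f_i(1,\cdot)-f_i(-1,\cdot)$, the target is the predictand of [4],
$$\tau_n=\frac1n\sum_i\mathbb E_\beta[\delta_i(X_i)\mid\mathbf f,\mathbf E].$$
Let $\mathcal R_\beta(\hat\tau)$ be the supremum of $\mathbb E_\beta|\hat\tau-\tau_n|$ over the graphons and outcome laws allowed above. Let $\mathcal R^{\rm ER}_\beta(\hat\tau)$ be the same supremum with $G\equiv1$. Throughout,
$$s=\{n(1-\beta)+\sqrt n\}^{-1/2},\qquad h=d^{-1/2},\qquad\eta=s+h,\qquad a=p\wedge1,\qquad b=p\wedge2.$$
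Here $s$ is the order of $m$ and $\eta$ is the order of $X_i$. Note that $n^{-1/2}\lesssim s\le n^{-1/4}$ and $h\ge n^{-1/2}$. Statements hold for large $n$. Unless indicated otherwise, constants depend only on $p$ and $g_0$.

## 3 Minimax Theory

Proofs are in the supplemental appendix.

### 3.1 Latent Network

Let $\hat\tau^H$ be the Hájek estimator, that is, the treated mean minus the control mean. Set it to zero if an arm is empty.

**Theorem 3.1 (Latent Network).** Suppose Assumptions 1–3 hold. Uniformly in $\beta\in[0,1]$,
$$\mathcal R_\beta(\hat\tau^H)\lesssim s\eta^{a-1}\lesssim\inf_{\hat\tau}\mathcal R^{\rm ER}_\beta(\hat\tau),$$
where the infimum is over functions of $(\mathbf W,\mathbf Y)$ that may use $\beta$, $\rho$ and $p$.

Thus, without the network, no amount of smoothness improves the critical rate $n^{-1/4}$ of [4]. Lipschitz responses already suffice to attain it.

### 3.2 Observed Network

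Let $A_{ij}=E_{ij}/N_i$. Among matrices with zero diagonal and unit row sums, let $L$ minimize the convex function
$$n\max_{i,j}|L_{ij}|+\bar N^{1/2}\|A-L\|_{\rm op},\tag{1}$$
with ties broken by the Frobenius norm. Put $B=A-L$ and $\kappa_i=\sum_jB_{ij}L_{ij}$, and define
$$\omega_i=N_i\{(B\mathbf W)_i(L\mathbf W)_i-\kappa_i\},\qquad\hat\tau_0=\frac2n\sum_i(W_i-m)Y_i,\qquad\hat c=\frac2n\sum_i(W_i-m)Y_i\omega_i.$$
Note that $\hat\tau_0=(1-m^2)\hat\tau^H$. Let $\hat c^*=\hat c$ if $\bar Nm^2\le1$. Otherwise let $\hat c^*$ be the projection of $\hat c$ on $[-2|m|,2|m|]$. Our estimator $\hat\tau^*$ is the projection of $\hat\tau_0-\hat c^*$ on $[-2,2]$.

For the lower bound we use the neighborhood
$$\mathcal B(\beta)=\{\beta'\in[0,1]:|\beta'-\beta|\le(1-\beta+n^{-1/2})/4\},$$
on which $s$ varies by a bounded factor.

**Theorem 3.2 (Observed Network, Unknown Temperature).** Suppose Assumptions 1–3 hold, and let
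$$r_n(s)=n^{-1/2}+s\sqrt{d/n}+s^2(s+d^{-1/2})^{b-2}.$$
Uniformly in $\beta\in[0,1]$,
$$\mathcal R_\beta(\hat\tau^*)\lesssim r_n(s)\lesssim\inf_{\hat\tau}\sup_{\beta'\in\mathcal B(\beta)}\mathcal R^{\rm ER}_{\beta'}(\hat\tau),$$
where the infimum is over functions of $(\mathbf W,\mathbf Y,\mathbf E)$ that may use $\mathcal B(\beta)$, $\rho$ and $p$.

To interpret the rate, let $\psi(\mu)$ be the direct effect under independent treatments with mean $\mu$. The Hájek estimator roughly estimates $\psi(m)$. The target is roughly $\psi(0)+\psi''(0)\mathbb E_\beta[m^2-1/n]/2$.

The network makes the slope of $\psi$ estimable, and correcting for the slope costs the second term of $r_n$. The third term is the price of the temperature. One draw of $m$ determines $\mathbb E_\beta m^2$ only up to a constant factor, and the curvature of $\psi$ can be as large as $\eta^{b-2}$.

For fixed $\beta<1$ the rate is $n^{-1/2}+d^{1-b/2}/n$. At $\beta=1$ it is
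$$n^{-1/2}\big\{d^{1/2}n^{-1/4}+(d\wedge\sqrt n)^{1-b/2}\big\}.$$
This is $O(n^{-1/2})$ exactly when $p\ge2$ and $d=O(\sqrt n)$. For $p=0$, uniform consistency is possible exactly when $ds^2\to0$.

### 3.3 Known Temperature

The next result shows that the third term of $r_n$ comes from not knowing $\beta$. It also identifies the limits that remain once $\beta$ is revealed.

**Theorem 3.3 (Known Temperature).** Suppose Assumptions 1–3 hold with $G\equiv1$, the network is observed, and $\beta$ and $\rho$ are known.

1. There is an absolute constant $c_0>0$ such that $\inf_{\hat\tau}\mathcal R_\beta^{\rm ER}(\hat\tau)\asymp n^{-1/2}$ for every $p\ge0$ whenever $ds^2\le c_0$.
2. Let $p=0$ and $\limsup\rho<1$. Then $\inf_{\hat\tau}\mathcal R_\beta^{\rm ER}(\hat\tau)\to0$ if and only if $ds^2=o(\log n)$.
3. Let $p=0$, fix $\rho\in(0,1)$ and $\beta\in[0,1)$, and put
$$\gamma=\frac{(1-\rho)(1-\beta)}{(1-\rho)(1-\beta)+\rho}.$$
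Uniformly over outcome laws, there is an estimator with error $O_{\mathbb P}(n^{-1/2})$ if $\gamma>1/2$, and $O_{\mathbb P}(n^{-\gamma+\epsilon})$ for every $\epsilon>0$ if $\gamma\le1/2$. Conversely, for every $\epsilon>0$ there are two deterministic binary response functions such that any estimator, under one of them, has error at least $n^{-\gamma-\epsilon}$ with probability at least $1/2-o(1)$.

The exponent falls below $1/2$ when $\rho>(1-\beta)/(2-\beta)$. In a Bernoulli$(1/2)$ experiment it equals $\min(1/2,1-\rho)$. In the setting of part 3, Theorems 3.1 and 3.2 show that uniform consistency is lost if either the network or the temperature is withheld.

### 3.4 Main Technical Contribution

The upper bounds in Theorems 3.1 and 3.2 use only the following properties of the network:
$$N_i\asymp d\ \text{ for all }i,\qquad\max_{i,j}|L_{ij}|\lesssim n^{-1},\qquad\|B\|_{\rm op}\lesssim h.\tag{2}$$
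Let $\mathbb E_\mu$ denote expectation when the graph and responses are fixed and the $W_i$ are i.i.d. with mean $\mu$. Let $\|\cdot\|_k$ be the corresponding $L^k$ norm. Put $\psi_i(\mu)=\mathbb E_\mu\delta_i(X_i)$ and $\psi=n^{-1}\sum_i\psi_i$.

**Lemma 3.1 (Linearization without Derivatives).** Fix a graph satisfying (2) and responses in $\mathcal H^p$. For $|\mu|\le1/2$ and $\nu=|\mu|+n^{-1/2}$,
$$\|\hat\tau_0-\psi(\mu)\|_2\lesssim h^{a-1}n^{-1/2}+\mu^2,\tag{3}$$
$$\|\hat\tau_0-\hat c-\psi(\mu)+\mu\psi'(\mu)\|_2\lesssim n^{-1/2}+h^{a-2}n^{-1/2}\nu+h^{a-1}\mu^2.\tag{4}$$

The proof replaces Taylor expansion of $f_i$ by an orthogonal expansion in the treatments. The correction $\hat c$ removes the part of the linear term carried by $L$, including imbalances within latent communities. The part carried by $B$ is small because $\|B\|_{\rm op}\lesssim h$.

## 4 Uniform Inference

Although $s$ cannot be estimated consistently, $\hat s=|m|+n^{-1/2}$ recovers its order. Let $\hat r$ be $r_n(\hat s)$ with $\bar N$ in place of $d$.

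**Theorem 4.1 (Prediction Intervals).** Suppose Assumptions 1–3 hold and the network is observed. Fix $\alpha\in(0,1/2)$, and allow constants to depend on $\alpha$.

1. For a constant $C=C(\alpha,p,g_0)$, the interval $\hat\tau^*\pm C\hat r$ covers $\tau_n$ with probability at least $1-\alpha$, uniformly over $\beta\in[0,1]$, graphons and outcome laws. Its expected length at each $\beta$ is $O(r_n(s))$.
2. Let $p\le2$. Any interval with this uniform coverage has, at every $\beta$, worst-case expected length $\gtrsim s^2\eta^{p-2}$.

In particular, for $p\ge1$, validity at criticality is compatible with length $O(n^{-1/2})$ at every fixed $\beta<1$.

## 5 Extensions and Limitations

The upper bounds in Theorems 3.1 and 3.2 are proved conditionally on the graph and responses. They therefore hold for any deterministic population satisfying (2). Examples are $d$-regular graphs whose nontrivial eigenvalues are $O(\sqrt d)$ in absolute value.

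Theorem 3.3 is proved only for Erdős–Rényi networks. We do not treat $\beta>1$ or external fields. The constant in Theorem 4.1 is not calibrated for practical use.

# Supplemental Appendix

## SA-1 Preliminary Lemmas

**Lemma SA-1 (Magnetization).** The following hold uniformly in $\beta\in[0,1]$.

1. For attainable $|x|\le1/2$, we have $\mathbb P_\beta(m=x)\asymp(ns)^{-1}e^{-nJ(x)}$, where
$$J(x)=\frac{(1-\beta)x^2}2+\sum_{k\ge2}\frac{x^{2k}}{2k(2k-1)}.$$
2. $\mathbb P_\beta(|m|>us)\lesssim e^{-cu^2}$ and $\mathbb P_\beta(|m|\le\epsilon s)\lesssim\epsilon+n^{-1/2}$. For fixed $u<u'$, the probability $\mathbb P_\beta(us\le m\le u's)$ is bounded away from zero. In particular, $\operatorname{Var}_\beta(m^2)\asymp s^4$.
3. There is a symmetric random variable $\mu$ given which the $W_i$ are i.i.d. with mean $\mu$. It satisfies $\mathbb E|\mu|^k\lesssim s^k$ for each fixed $k>0$, and $\mathbb Em^2=n^{-1}+(1-n^{-1})\mathbb E\mu^2$.

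*Proof.* The probability of $m=x$ is proportional to $2^{-n}\binom n{n(1+x)/2}e^{\beta nx^2/2}$. This quantity is at most $e^{-nJ(x)}$. By Stirling's formula it has order $n^{-1/2}e^{-nJ(x)}$ when $|x|\le1/2$.

Since $n(1-\beta)s^2+\sqrt ns^2=1$, we have $cu^2-C\le nJ(su)\le C(1+u^4)$ for $|su|\le1$. The lattice spacing is $2/n$, so the normalizing sum has order $\sqrt ns$. The region $|x|>1/2$ contributes $O(e^{-cn})$. This proves parts 1 and 2.

The mixture representation is the de Finetti lemma in the supplement of [4]. The moment bounds follow from $\mu=\mathbb E[m\mid\mu]$ and Jensen's inequality. The identity follows by conditioning on $\mu$. ∎

**Lemma SA-2 (Network).** Each degree satisfies $N_i\asymp d$ with probability at least $1-n^{-2}$. Condition (2) holds with probability $1-O(n^{-1})$.

*Proof.* Condition on the types and let $P=\mathbb E[\mathbf E\mid\mathbf U]$. The degree claim is Chernoff's bound.

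Theorem 5.2 of [10] states that, for independent edges with $n\max P_{ij}\le d$ and $d\ge\log n$, one has $\|\mathbf E-P\|_{\rm op}\le C\sqrt d$ with probability at least $1-n^{-1}$. Hence $L^0_{ij}=P_{ij}/N_i$ has entries $O(1/n)$ and row sums $\ell_i\asymp1$, and $\|A-L^0\|_{\rm op}\lesssim h$. The matrix $L^1_{ij}=L^0_{ij}/\ell_i$ is feasible in (1), and
$$\|L^1-L^0\|_F\lesssim n^{-1/2}|\boldsymbol\ell-\mathbf 1|=n^{-1/2}|(L^0-A)\mathbf 1|\lesssim h.$$
So the minimum in (1) is $O(1)$, which gives (2). ∎

**Lemma SA-3.** Let the $F_i$ be functions of independent variables, each of which enters at most two of the $F_i$. Then $\operatorname{Var}(\sum_iF_i)\le2\sum_i\operatorname{Var}F_i$.

*Proof.* For each nonempty set of variables, at most two of the $F_i$ have a nonzero Hoeffding component on that set. Apply Cauchy–Schwarz to each component. ∎

## SA-2 Proof of Lemma 3.1

Fix the graph, the responses and $|\mu|\le1/2$. Write $\xi_i=W_i-\mu$, $v=1-\mu^2$ and $\chi_S=\prod_{j\in S}(\xi_j/\sqrt v)$. The $\chi_S$ form an orthonormal basis. We repeatedly use $\|\sum_jc_j\xi_j\|_k\lesssim|\mathbf c|$ for fixed $k$.

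**Lemma SA-4 (Smoothing).** For fixed $k$, we have $\|\delta_i(X_i)-\psi_i(\mu)\|_k\lesssim h^a$. Also $|\psi_i'(\mu)|\lesssim h^{a-1}$ and $|\psi_i''(\mu)|\lesssim h^{b-2}$, and
$$|\psi(\mu)-\psi(0)|\lesssim|\mu|^a\wedge h^{a-1}|\mu|,\qquad|\psi(\mu)+\psi(-\mu)-2\psi(0)|\lesssim|\mu|^b\wedge h^{b-2}\mu^2.$$
If $p\ge1$, then in addition
$$|\psi(\mu)-\psi(0)|\le2|\mu|,\qquad|\psi(0)-\psi(\mu)+\mu\psi'(\mu)|\lesssim|\mu|^b\wedge h^{b-2}\mu^2.$$

*Proof.* The first bound follows from $\|X_i-\mu\|_k\lesssim h$. Differentiating the likelihood gives
$$\psi_i'=\frac{N_i}v\mathbb E_\mu[\delta_i(X_i)(A\xi)_i],\qquad\psi_i''=\frac2{v^2}\mathbb E_\mu\Big[\delta_i(X_i)\sum_{j<k}E_{ij}E_{ik}\xi_j\xi_k\Big].\tag{5}$$
Write $\delta_i(x)$ as an affine function plus a remainder $O(|x-\mu|^b)$. The affine function is the tangent at $\mu$ if $p>1$, and the constant $\delta_i(\mu)$ otherwise. The double sum in (5) is orthogonal to affine functions and has norm $O(d)$. Cauchy–Schwarz now gives both derivative bounds. These imply the order bounds when $|\mu|\le h$.

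The same decomposition gives $|\psi_i-\delta_i|\lesssim h^b$ on $[-1/2,1/2]$, and $|\psi_i'-\delta_i'|\lesssim h^{b-1}$ if $p>1$. For $|\mu|>h$, the order bounds therefore follow from the Hölder bounds on $\delta_i$. When $p=1$, use $|\psi'|\lesssim1$ in the last one.

Finally, $\delta_i$ is 2-Lipschitz when $p\ge1$. A monotone coupling of the treatments then gives $|\psi(\mu)-\psi(0)|\le2|\mu|$. ∎

**Lemma SA-5 (Fluctuations).** Let $u_i$ be a centered function of $X_i$ with $\|u_i\|_4\le1$. Let $u_i^{\rm lin}$ be its projection on the span of the $\xi_j$. Then:

1. $\|\sum_iu_i\|_2\lesssim\sqrt{nd}$.
2. $\|\sum_i(u_i-u_i^{\rm lin})\|_2+\|\sum_i\xi_iu_i\|_2\lesssim d+\sqrt n$.
3. $\|\sum_iu_i(L\xi)_i\|_2+\|\sum_i\xi_iu_i(L\xi)_i\|_2\lesssim\sqrt d$.

*Proof.* Let $N_{ik}$ count the common neighbors of $i$ and $k$, and put $\Gamma_{ik}=N_{ik}/\sqrt{N_iN_k}$. Counting paths of length two gives $\sum_k\Gamma_{ik}\lesssim d$. By (2), $\|L\|_F\lesssim1$ and $\|A\|_{\rm op}\lesssim1$. Since $AA^\top=BB^\top+BL^\top+LA^\top$,
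$$\sum_{i,k}\Gamma_{ik}^2\lesssim d^2\|AA^\top\|_F^2\lesssim n+d^2.$$

Because $u_i$ is symmetric in the treatments of the neighborhood $\mathcal N(i)$,
$$u_i=\sum_{l\ge1}c_{il}\binom{N_i}l^{-1/2}\sum_{S\subset\mathcal N(i),\,|S|=l}\chi_S,\qquad\sum_lc_{il}^2\le1.$$
For integers $x\le y$ we have $\binom xl/\binom yl\le(x/y)^l$. Thus level $l$ contributes at most $|c_{il}c_{kl}|\Gamma_{ik}^l$ to $|\mathbb E_\mu u_iu_k|$. Summing over $l\ge1$ gives the bound $\Gamma_{ik}$, and summing over $l\ge2$ gives $\Gamma_{ik}^2$. This proves part 1 and the first half of part 2.

For $i\ne k$, the expectation $\mathbb E_\mu[\xi_iu_i\xi_ku_k]$ vanishes unless $i$ and $k$ are adjacent. If they are adjacent, it equals
$$v\sum_lc_{il}c_{kl}\binom{N_{ik}}{l-1}\binom{N_i}l^{-1/2}\binom{N_k}l^{-1/2}.$$
The term $l=1$ is $O(1/d)$. For $l\ge2$, use $\binom{N_{ik}}{l-1}\le\binom{N_{ik}+1}l$ and $N_{ik}+1\le N_i\wedge N_k$. The whole expression is then $O(1/d+\Gamma_{ik}^2)$. Summing over the $O(nd)$ adjacent pairs and the diagonal completes part 2.

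For part 3, let $g_i$ be $u_i$ or $\xi_iu_i$. In both cases $\sum_k|\mathbb E_\mu g_ig_k|\lesssim d$. Given $i$ and $k$, let $T$ consist of these two units and their neighbors. Split each of $(L\xi)_i$ and $(L\xi)_k$ into its sum over $T$ and its sum over $T^c$.

The sums over $T$ have $L^4$ norm $O(\sqrt d/n)$. The sums over $T^c$ are centered, have $L^2$ norm $O(n^{-1/2})$, and are independent of the treatments in $T$. Therefore
$$|\mathbb E_\mu[g_ig_k(L\xi)_i(L\xi)_k]|\lesssim n^{-1}|\mathbb E_\mu g_ig_k|+d/n^2.$$
The sum over $i$ and $k$ is $O(d)$. ∎

We need one more fact. If $q_i$ is a polynomial of degree at most two that does not involve $W_i$, then
$$\Big\|\sum_i\xi_iq_i\Big\|_2^2\le3\sum_i\|q_i\|_2^2.\tag{6}$$
Indeed, $\chi_S$ occurs in $\xi_iq_i$ only if $i\in S$ and $|S|\le3$.

In the rest of this section, $O(\cdot)$ refers to $\|\cdot\|_2$, and $e_n=h^{a-2}n^{-1/2}\nu$.

**Step 1: Decomposition.** Put $\phi_i=f_i(1,\cdot)+f_i(-1,\cdot)-\mu\delta_i$. Direct expansion gives
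$$2(W_i-m)Y_i=v\delta_i(X_i)+\xi_i\phi_i(X_i)-2(m-\mu)Y_i.\tag{7}$$
Let $V_i=(L\mathbf W)_i=\mu+(L\xi)_i$. Since $B\mathbf W=B\xi$ and $|\kappa_i|\lesssim1/n$, we have $\|\omega_i\|_4\lesssim\nu/h$. The last term of (7) thus contributes $O(n^{-1/2})$ to $\hat\tau_0$ and $O(e_n)$ to $\hat c$.

Write $\delta_i(X_i)=\psi_i+\tilde\delta_i$ and $\phi_i(X_i)=\bar\phi_i+\tilde\phi_i$, where tildes denote centered variables. As in Lemma SA-4, their $L^8$ norms are $O(h^a)$.

**Step 2: The uncorrected estimator.** By (5), the linear part of $\tilde\delta_i$ is $\psi_i'(A\xi)_i$. Lemma SA-5(2) gives
$$\hat\tau_0=v\psi(\mu)+\frac vn\sum_i\psi_i'(A\xi)_i+O(n^{-1/2}+h^{a-2}/n).\tag{8}$$
The linear term is $O(h^{a-1}n^{-1/2})$ because $\|A\|_{\rm op}\lesssim1$. This proves (3).

**Step 3: Constant parts of the correction.** With $\Psi=\operatorname{diag}(N_i\psi_i)$,
$$\sum_i\psi_i\omega_i=\mu\mathbf 1^\top\Psi B\xi+\{\xi^\top B^\top\Psi L\xi-\operatorname{tr}(B^\top\Psi L)\}.$$
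The first term is $O(|\mu|\sqrt{nd})$. The term in braces has mean $-\mu^2\sum_iN_i\psi_i\kappa_i=O(\mu^2d)$. Its variance is at most $C\|B^\top\Psi L\|_F^2\lesssim d$. Hence $n^{-1}\sum_i\psi_i\omega_i=O(e_n+\mu^2)$.

Because $A$ and $L$ have zero diagonals, $\omega_i$ does not involve $W_i$. So (6) gives $n^{-1}\sum_i\bar\phi_i\xi_i\omega_i=O(e_n)$.

**Step 4: Centered parts of the correction.** Write
$$\omega_i=N_i(A\xi)_iV_i-N_i\{(L\xi)_iV_i+\kappa_i\}.$$
The second piece has $L^4$ norm $O(dn^{-1/2}\nu)$. Its products with $\tilde\delta_i$ and $\xi_i\tilde\phi_i$ are therefore $O(e_n)$.

For the first piece, write
$$N_i\tilde\delta_i(A\xi)_i=v\psi_i'+u_i,\qquad N_i\tilde\phi_i(A\xi)_i=t_i+u_i^*,$$
where $t_i$ is constant and $u_i,u_i^*$ are centered functions of $X_i$. All three are $O(h^{a-1})$ in $L^4$. By Lemma SA-5,
$$\frac1n\sum_i(vu_i+\xi_iu_i^*)V_i=O\Big(h^{a-1}\frac{|\mu|\sqrt{nd}+\sqrt d}n\Big)=O(e_n).$$
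By (6), $n^{-1}\sum_it_i\xi_iV_i=O(e_n)$. Together with Steps 1 and 3, this gives
$$\hat c=\frac{v^2}n\sum_i\psi_i'\{\mu+(L\xi)_i\}+O(e_n+\mu^2).\tag{9}$$

**Step 5: Cancellation.** Replacing $v$ by one in (8) and (9) costs $O(h^{a-1}\mu^2)$. The difference of the leading terms is then
$$\psi(\mu)-\mu\psi'(\mu)+\frac1n\sum_i\psi_i'(B\xi)_i.$$
The last term is $O(h^an^{-1/2})$ by (2). Since $h^{a-2}/n\le e_n$, this proves (4). ∎

## SA-3 Proofs: Upper Bounds in Theorems 3.1 and 3.2

Both estimators and the target lie in $[-2,2]$. The event that (2) fails or $|\mu|>1/2$ has probability $O(n^{-1/2})$, so we may discard it. The target is the average of $\psi(\mu)$ over the symmetric law of $\mu$. Lemmas SA-1 and SA-4 therefore give
$$|\tau_n-\psi(0)|\lesssim n^{-1/2}+s^b\wedge h^{b-2}s^2\asymp n^{-1/2}+s^2\eta^{b-2}.$$
This is dominated by both claimed rates. It remains to estimate $\psi(0)$.

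**The Hájek estimator.** By (3) and Lemma SA-4,
$$\|\hat\tau_0-\psi(0)\|_2+\|m\|_2\lesssim\nu^a\wedge h^{a-1}\nu.\tag{10}$$
Also $|\hat\tau^H-\hat\tau_0|\le2m^2$. Averaging over $\mu$ gives the bound $s^a\wedge h^{a-1}s\asymp s\eta^{a-1}$.

**The corrected estimator, $p\ge1$.** Let $c^\circ=\hat\tau_0-\psi(0)$. Since $|\psi(\mu)-\psi(0)|\le2|\mu|$, its distance from $[-2|m|,2|m|]$ is at most $|\hat\tau_0-\psi(\mu)|+2|m-\mu|$. Hence
$$|\hat c^*-c^\circ|\le|\hat c-c^\circ|+|\hat\tau_0-\psi(\mu)|+2|m-\mu|.$$
Apply Lemmas 3.1 and SA-4 with $a=1$, and average over $\mu$. Because $s^2\le n^{-1/2}$, the result is $O(r_n(s))$.

**The corrected estimator, $p<1$.** Let $\mathcal E=\{\bar Nm^2\le1\}$. Then
$$\mathbb P_\mu(\mathcal E^c)^{1/2}\lesssim1\wedge(\nu/h),\qquad\mathbb P_\mu(\mathcal E)^{1/2}\lesssim1\wedge(h/\nu)^2.$$
The first bound is Markov's inequality. For the second, note that if $\nu/h$ is large, then $\mathcal E$ forces $|m-\mu|\gtrsim\nu$, while $\mathbb E_\mu(m-\mu)^4\lesssim n^{-2}\le h^4$.

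By (4) and the bound on $\psi''$,
$$\|\hat\tau_0-\hat c-\psi(0)\|_2\lesssim n^{-1/2}+h^{p-2}\nu^2.$$
Use this bound on $\mathcal E$ and (10) on $\mathcal E^c$. Cauchy–Schwarz gives
$$\mathbb E_\mu|\hat\tau^*-\psi(0)|\lesssim n^{-1/2}+\nu^p\wedge h^{p-2}\nu^2.$$
Averaging over $\mu$ completes the proof. ∎

## SA-4 Proofs: Lower Bounds in Theorems 3.1 and 3.2

Take $G\equiv1$ and $f_i(-1,\cdot)=0$. We use Le Cam's inequality: if two laws are within $1/2$ in total variation, the sum of the two risks is at least half the distance between the targets.

**Step 1: The parametric term.** Let the $f_i(1,\cdot)$ be independent constant random signs. The signs of the control units are independent of the data. Every estimator therefore has risk at least $n^{-1}\mathbb E|\sum_{i:W_i=-1}f_i(1,0)|\gtrsim n^{-1/2}$.

**Step 2: The temperature term.** If $p>2$, Step 1 covers this term, since $s^2\le n^{-1/2}$. So let $p\le2$.

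Choose $\beta'\in\mathcal B(\beta)$ with $|\beta'-\beta|=\epsilon_0/(ns^2)$, and label the two values $\beta_1<\beta_2$. Since $\partial_\beta\mathbb E_\beta m^2=(n/2)\operatorname{Var}_\beta(m^2)$, Lemma SA-1 gives
$$\mathbb E_{\beta_2}\mu^2-\mathbb E_{\beta_1}\mu^2\asymp\mathbb E_{\beta_2}m^2-\mathbb E_{\beta_1}m^2\asymp\epsilon_0s^2.$$
The symmetrized Kullback–Leibler divergence between the two assignment laws is
$$\frac n2(\beta_2-\beta_1)(\mathbb E_{\beta_2}m^2-\mathbb E_{\beta_1}m^2)\lesssim\epsilon_0^2.$$
Fix $\epsilon_0$ small enough that their total variation distance is at most $1/2$.

Under both temperatures, use the same deterministic response
$$f_i(1,x)=c\eta^p\{1-\cos(tx)\},\qquad t=\epsilon/\eta.$$
It belongs to $\mathcal H^p$ for small $c$ and all $\epsilon\le1$. For a unit of degree $N\asymp d$,
$$\mathbb E_\mu\cos(tX_i)=\operatorname{Re}\{\cos(t/N)+\mathrm i\mu\sin(t/N)\}^N=\cos^N(t/N)-k_N\mu^2+O(t^4\mu^4).$$
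The remainder bound holds because the function is even in $\mu$ and its fourth derivative is at most $t^4$ in absolute value. Since $t\le\epsilon\sqrt d$,
$$k_N=\binom N2\cos^{N-2}(t/N)\sin^2(t/N)\asymp t^2.$$
Also $ts\le\epsilon$. Fixing $\epsilon$ small relative to $\epsilon_0$, we obtain, on every graph whose degrees all have order $d$,
$$\tau_n(\beta_2)-\tau_n(\beta_1)\gtrsim\eta^p(\epsilon_0t^2s^2-Ct^4s^4)\gtrsim s^2\eta^{p-2}.\tag{11}$$
Given the graph, the data are the same function of $\mathbf W$ under both hypotheses. Le Cam's inequality, applied conditionally on the graph, gives the third term of $r_n$.

**Step 3: Reduction to binary regression.** For $|z|\le1/2$, let $q(z,\cdot)$ be the quantile function of the density $(1+zy)/2$ on $[-1,1]$. It is smooth in both arguments. Given $\theta\in\mathcal H^p$ with $|\theta|\le1/2$, set
$$f_i(1,x)=c_p\,q(\theta(x),e_i),$$
where the $e_i$ are independent uniforms. For small $c_p$, this lies in $\mathcal H^p$. The density has mean $z/3$, so
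$$\mathbb E|\tau_n-c_p\bar\theta/3|\le n^{-1/2},\qquad\bar\theta=\frac1n\sum_i\mathbb E_\beta[\theta(X_i)\mid\mathbf E].$$

Given $(\mathbf W,\mathbf E)$, attach to the treated units independent signs $R_i$ with means $\theta(X_i)$. Drawing $Y_i/c_p$ from the density $(1+R_iy)/2$ reproduces the joint law of $(\mathbf W,\mathbf E,\mathbf Y)$. Consequently, a lower bound $r$ for estimating $\bar\theta$ with the signs in place of the outcomes gives the lower bound $c_pr/3-n^{-1/2}$ for $\tau_n$. Taking a convex combination with Step 1 absorbs any such loss of order $n^{-1/2}$.

**Step 4: The slope term.** Let $\theta(x)=\vartheta_0+\vartheta_1x$, with $\vartheta$ uniform on $[-1/4,1/4]^2$. Then $\bar\theta=\vartheta_0$. Given $(\mathbf W,\mathbf E)$, pair each $\vartheta\in[-1/8,1/8]^2$ with $\vartheta+\epsilon\sqrt\rho\,(-m,1)$.

The two targets differ by $\epsilon\sqrt\rho|m|$. The divergence between the two laws of the signs is at most $C\epsilon^2\rho\sum_i(X_i-m)^2$, whose expectation is $O(\epsilon^2)$. Fix $\epsilon$ small. Then, with probability bounded away from zero, $|m|\ge s$ and the divergence is at most $1/2$.

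Integrating Le Cam's inequality over the pairs gives Bayes risk $\gtrsim s\sqrt\rho$. Steps 1–4 prove the lower bound in Theorem 3.2.

**Step 5: A signal for the latent network.** If $p\ge1$, let $\varphi(x)=x/8$. If $p<1$, let $\varphi(x)=c\eta^p\sin(tx)$, with $t=\epsilon/\eta$ and $c$ small. In both cases $\varphi\in\mathcal H^p$ and $|\varphi|\le1/8$.

Fix $\mathbf W$ with $s\le m\le2s$, an event whose probability is bounded away from zero. We claim that, for treated $i$,
$$\Delta:=\mathbb E[\varphi(X_i)\mid\mathbf W]\gtrsim s\eta^{a-1}.\tag{12}$$
Among the other units, set aside $nm-1$ treated ones, so that the rest are balanced. Write $X_i=X'+X''$, where $X''\ge0$ is the contribution of the units set aside.

Condition on $N_i\asymp d$; the complementary event has probability at most $n^{-2}$ and is negligible. Given $X''$, the variable $X'$ is symmetric, with second moment at most $1/N_i$. The count $N_iX''$ is hypergeometric. Its factorial moments give
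$$\mathbb EX''=\frac{nm-1}{n-1}\asymp s,\qquad\mathbb E(X'')^3\lesssim s^3+s/d^2.$$
This proves (12) for linear $\varphi$. For the sine, use $\cos u\sin y\ge y(1-u^2/2-y^2/6)$ for $y\ge0$ to get
$$\mathbb E\sin(tX_i)=\mathbb E[\cos(tX')\sin(tX'')]\ge t\,\mathbb E[X''](1-Ct^2\eta^2).$$
This proves (12) for small $\epsilon$.

**Step 6: Hiding the signal.** Let $\theta=\vartheta+\zeta\varphi$, where $\vartheta$ is uniform on $[-1/4,1/4]$ and $\zeta$ is an independent random sign. Since $\varphi$ is odd, $\bar\theta=\vartheta$.

When the network is hidden, the $n_+$ treated signs are exchangeable given $\mathbf W$. So $K=\#\{i:R_i=1\}$ is sufficient for $(\vartheta,\zeta)$. Its mean is $n_+(1+\vartheta+\zeta\Delta)/2$, and its variance is $O(n)$ by Lemma SA-3.

Given the graph, $K$ is a sum of independent Bernoulli variables with parameters $\pi_i\ge1/4$. If $K^{(i)}$ omits the $i$th variable, then
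$$k\,\mathbb P(K=k)=\sum_i\pi_i\mathbb P(K^{(i)}=k-1),\qquad\partial_\vartheta\mathbb P(K\ge k)=\frac12\sum_i\mathbb P(K^{(i)}=k-1).$$
Thus $\mathbb P(K=k)\ge(2n)^{-1}\partial_\vartheta\mathbb P(K\ge k)$. This inequality is preserved when we average over the graph.

For $|2k/n_+-1|\le1/16$, let $I_{k,\zeta}$ be the interval with center $2k/n_+-1-\zeta\Delta$ and radius $Cn^{-1/2}$. By Chebyshev's inequality, $\mathbb P(K\ge k)$ increases by at least $1/2$ as $\vartheta$ crosses this interval. So, for each sign $z$, the event $\{K=k,\ \zeta=z,\ \vartheta\in I_{k,z}\}$ has probability $\gtrsim1/n$.

Any estimate based on $K=k$ is at distance at least $\Delta-Cn^{-1/2}$ from one of the two intervals. There are order $n$ values of $k$, so the Bayes risk is $\gtrsim\Delta-Cn^{-1/2}$. With (12) and Step 3, this proves the lower bound in Theorem 3.1. ∎

## SA-5 Proof of Theorem 3.3

Write $\lambda=ds^2$, $n'=n-1$ and $m_j=2j/n'-1$.

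**Step 1: Conditional weighting.** Let $D_i=(x,y)$ record the numbers of treated and control neighbors of $i$. Given $\mathbf W$, its law is
$$P_k=\operatorname{Bin}(k,\rho)\otimes\operatorname{Bin}(n'-k,\rho),$$
where $k$ counts the treated units other than $i$. This count takes one value $k_\pm$ in each arm, and $m_{k_\pm}=m+O(1/n)$. The unconditional law of $D_i$ is $Q=\sum_j\pi_jP_j$, where $\pi$ is the law of this count under $\mathbb P_\beta$. Define
$$M(k)=\min_{w\ge0}\Big\{\sum_{x,y}|Q-wP_k|+\Big(\frac1n\sum_{x,y}w^2P_k\Big)^{1/2}\Big\}\le1.$$
In each arm, average $Y_iw(D_i)$ using a minimizing $w$. Let $\tilde\tau$ be the difference of the two averages, and set $\tilde\tau=0$ if $|m|>1/2$.

Since $G\equiv1$, the responses are independent of the graph. Lemma SA-3 gives $\operatorname{Var}\tau_n\lesssim1/n$, and $\mathbb E\tau_n$ is the difference of the $Q$-averages of the two mean responses. In each arm, the first term of $M$ bounds the conditional bias. By Lemma SA-3, the second term bounds the conditional standard deviation up to a constant. Hence, for $|m|\le1/2$,
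$$\mathbb E[|\tilde\tau-\tau_n|\mid\mathbf W]\lesssim n^{-1/2}+M(k_+)+M(k_-).\tag{13}$$

**Step 2: A likelihood ratio bound.** Suppose $\rho\le\bar\rho<1$ and $k\wedge(n'-k)\ge n/5$. Put
$$z_k=\{|x-\rho k|+|y-\rho(n'-k)|\}/\sqrt d,\qquad c_1=(1-\bar\rho)/10.$$
Note that $z_k\le z_j+\sqrt d|m_j-m_k|$. On the support, the ratio
$$\frac{P_{j+1}(x,y)}{P_j(x,y)}=\frac{1-y/(n'-j)}{1-x/(j+1)}$$
is nonincreasing in $j$. If $z_k\le c_1\sqrt d$, then at $j=k-1$ and $j=k$ its numerator and denominator are bounded away from zero. They differ by $O((1+z_k)\sqrt d/n)$. Log-concavity therefore gives, for every $j$,
$$P_j/P_k\le\exp\{C(1+z_k)\sqrt d\,|m_j-m_k|\}\quad\text{on }\{z_k\le c_1\sqrt d\},\tag{14}$$
where $C$ depends on $\bar\rho$.

**Step 3: Part 1.** For small $c_0$, the condition $\lambda\le c_0$ forces $\rho\le1/2$. We may assume $|m_k|\le c_1/4$, since this fails with probability $O(n^{-1/2})$. Take $w=(Q/P_k)\mathbf 1\{z_k\le c_1\sqrt d\}$. Its bias term is at most
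$$\pi(|m_j|>c_1/4)+\max_jP_j(z_j>c_1\sqrt d/2)\lesssim s^2+e^{-cd}\lesssim n^{-1/2}.$$
By (14) and the sub-Gaussian bound in Lemma SA-1,
$$w\lesssim\exp\{C\lambda(1+z_k)^2+C(1+z_k)\sqrt d|m_k|\}.$$
Bernstein's inequality gives $P_k(z_k>u)\lesssim e^{-cu^2}$ for $u\le\sqrt d$. For small $c_0$, the arithmetic–geometric mean inequality then yields $\sum w^2P_k\lesssim e^{C'dm_k^2}$.

After decreasing $c_0$ if necessary, the last quantity has bounded expectation by Lemma SA-1. Now (13) gives the upper bound. The lower bound is Step 1 of Section SA-4.

**Step 4: Part 2.** Suppose $\lambda=o(\log n)$. Choose $R\to\infty$ with $R^2(1+\lambda)=o(\log n)$. With probability tending to one, $|m_{k_\pm}|\le Rs$. For such $k$, take
$$w=\mathbf 1\{z_k\le R(1+2\sqrt\lambda)\}\sum_{|m_j|\le Rs}\pi_jP_j/P_k.$$
The bias term is at most $\pi(|m_j|>Rs)+\max_jP_j(z_j>R)=o(1)$. The cutoff is $o(\sqrt d)$, so (14) gives $w\le e^{CR^2(1+\lambda)}=n^{o(1)}$. Hence $M(k)=o(1)$, and the risk tends to zero.

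Conversely, suppose $\lambda\ge c\log n$ along a subsequence, so that $h\sqrt{\log n}\lesssim s$. By Hoeffding's inequality and $\mathbb P(\mu\le0)\ge1/2$, there is a constant $C_1$ such that $\max_iX_i\le C_1s$ with probability at least $1/3$.

Let the control response be zero, and compare the treated responses $0$ and $\mathbf 1\{x>C_1s\}$. On the event above they produce identical data. The first has target zero. When all degrees have order $d$, each $X_i-m$ is $O(h)=o(s)$ in $L^2$. The second target is then at least $\mathbb P_\beta(m\ge2C_1s)-o(1)$, which is bounded away from zero by Lemma SA-1. So the minimax risk does not vanish.

**Step 5: Part 3, upper bound.** Constants may now depend on $\rho$ and $\beta$. Put
$$\sigma^2=n'\rho(1-\rho),\qquad u=\frac{x-y}\sigma,\qquad u'=\frac{x+y-\rho n'}\sigma,\qquad t_j=\frac{\rho(2j-n')}\sigma.$$
Stirling's formula and Lemma SA-1(1) give, for $|u|,|u'|,|t_j|\le\log n$,
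$$P_j(x,y)\asymp\frac1ne^{-u'^2/2-(u-t_j)^2/2},\qquad\pi_j\asymp\frac1{\sqrt n}\exp\Big\{-\frac{t_j^2}{2(\gamma^{-1}-1)}\Big\}.\tag{15}$$
The remaining mass of $\pi$ is $O(e^{-c\log^2n})$. All lattice spacings have order $n^{-1/2}$, so sums are comparable to Gaussian integrals. For any fixed $C_2$, convolution gives
$$Q(x,y)\asymp n^{-1}e^{-u'^2/2-\gamma u^2/2}\quad\text{on the box }|u|,|u'|\le C_2\sqrt{\log n}.\tag{16}$$
Choose $C_2$ large. By Hoeffding's inequality and Lemma SA-1, the complement of the box then has mass $O(n^{-2})$ under $Q$, and under each $P_k$ with $|t_k|\le(\log n)^{1/4}$.

Take $w=Q/P_k$ on the part of the box where $|u|\le\sqrt{2\log n}$, and $w=0$ elsewhere. The bias term is $O(n^{-\gamma})$, and
$$\sum w^2P_k\lesssim\int_{|u|\le\sqrt{2\log n}}e^{-\gamma u^2+(u-t_k)^2/2}\,du.$$
For bounded $t_k$, this integral is $O(1)$ if $\gamma>1/2$, and $n^{1-2\gamma+o(1)}$ otherwise. The variables $t_{k_\pm}$ are tight, so (13) gives the stated rates.

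**Step 6: Part 3, lower bound.** Fix a small $\epsilon'>0$, and let the control response be zero. Compare the treated responses $0$ and $\mathbf 1\{X_i>x_n\}$, where
$$x_n=(1+\epsilon')\sqrt{2\log n}\,\frac\sigma{\rho n'}.$$
On the box, the exposure equals $(1+o(1))u\sigma/(\rho n')$. If $|t_k|\le(\log n)^{1/4}$, then (15) gives
$$P_k(X_i>x_n)\le n^{-(1+\epsilon')^2+o(1)}+O(n^{-2}).$$
By a union bound, with probability tending to one no unit crosses the threshold. The two responses then produce the same data.

The degree has marginal probability of order $n^{-1/2}e^{-u'^2/2}$. So (16) gives $Q(X_i>x_n\mid N_i)\ge n^{-\gamma(1+\epsilon')^2-o(1)}$, uniformly over degrees in the box. With probability tending to one, all degrees lie in the box, and the two targets differ by at least this amount.

On the intersection of these events, any estimate misses one of the targets by at least half the gap. Taking $\epsilon'$ small completes the proof. ∎

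## SA-6 Proof of Theorem 4.1

The function $r_n$ is nondecreasing, and $r_n(us)\le u^2r_n(s)$ for $u\ge1$. By Lemmas SA-1 and SA-2, $\hat r\gtrsim\epsilon^2r_n(s)$ with probability at least $1-C\epsilon-o(1)$. Theorem 3.2 and Markov's inequality then give the coverage for a large enough constant. Moreover $\hat r$ is bounded, so
$$\mathbb E\hat r\lesssim r_n(s)\,\mathbb E(1+\hat s/s)^2+n^{-1}\lesssim r_n(s).$$

For part 2, use Step 2 of Section SA-4, with $\epsilon_0$ so small that the total variation distance is at most $(1-2\alpha)/2$. Both targets are functions of the graph alone. Under $\beta$, the interval therefore contains both with probability at least $(1-2\alpha)/2$. By (11), its expected length is $\gtrsim s^2\eta^{p-2}$. ∎

## References

1. G. Ben Arous and O. Zeitouni. Increasing propagation of chaos for mean field models. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 35, 1999.
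2. B. B. Bhattacharya and S. Mukherjee. Inference in Ising models. *Bernoulli*, 24, 2018.
3. S. Bhowal, A. Chatterjee and S. Mukherjee. Scaling limits for Ising models on inhomogeneous random graphs and applications. arXiv:2608.12804, 2026.
4. M. D. Cattaneo, Y. He and R. Yu. Robust inference for the direct average treatment effect with treatment assignment interference. arXiv:2502.13238, 2025.
5. R. S. Ellis and C. M. Newman. The statistics of Curie–Weiss models. *Journal of Statistical Physics*, 19, 1978.
6. X. Fan, C. Leng and W. Wu. Causal inference under interference: regression adjustment and optimality. arXiv:2502.06008, 2025.
7. E. L. Ionides. Truncated importance sampling. *Journal of Computational and Graphical Statistics*, 17, 2008.
8. V. Kandiros, C. Harshaw and F. Sävje. A design-based minimax theory for network experiments. arXiv:2608.04909, 2026.
9. V. Karwa and E. M. Airoldi. Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560, 2026.
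10. J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Annals of Statistics*, 43, 2015.
11. S. Li and S. Wager. Random graph asymptotics for treatment effect estimation under network interference. *Annals of Statistics*, 50, 2022.
12. C. Ma, B. Zhu, J. Jiao and M. J. Wainwright. Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781, 2021.
13. B. Park and S. Wager. Treatment effect estimation under convergent network interference. arXiv:2603.25032, 2026.
14. F. Sävje, P. M. Aronow and M. G. Hudgens. Average treatment effects in the presence of unknown interference. *Annals of Statistics*, 49, 2021.
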